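# THE ORDER OF THE NORMS IN POINTWISE PARABOLIC BEST APPROXIMATION: SHARP TEMPORAL CONSTANTS ON CONVEX POLYHEDRA

Claude

*Autonomous unpublished manuscript*

**Abstract.** In their analysis of pointwise control in three dimensions, Leykekhman and Vexler [*SIAM J. Control Optim.*, 54 (2016), pp. 2403–2435] bound the Galerkin error for the heat equation in $L^\infty(\Omega;L^2(I))$ by approximation errors in the stronger norm of $L^2(I;L^\infty(\Omega))$. We determine how far the temporal part of this estimate can be improved. We treat the cG($s$)dG($r$) method of any fixed orders on convex polyhedra, with sufficiently fine quasi-uniform meshes in space and arbitrary meshes in time. On every such mesh, the smallest possible coefficient of the temporal interpolation error is of order $\sqrt\Lambda$ for the above pair of norms. It is of order $\sqrt N$ if the first norm is used on both sides, and of order $\Lambda$ if the second one is. Here $N$ counts the dyadic scales of the time mesh above $h^2$, and $\Lambda\le N$ is a Carleson constant that measures their overlap. For $r\ge1$ and $s\ge2$ the estimate with two different norms holds uniformly, whereas uniform best approximation in $L^\infty(\Omega;L^2(I))$ fails on graded time meshes. For the lowest order method we obtain best approximation in this norm with the single factor $|\ln h|$.

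**Key words.** parabolic problems, finite elements, discontinuous Galerkin, pointwise error estimates, mixed norms, lower bounds

**AMS subject classifications.** 65M60, 65M15, 65N30

## 1. Introduction.

In this paper we study Galerkin approximations $v_{kh}$ of the heat equation

$$
\begin{aligned}
v_t(t,x)-\Delta v(t,x)&=f(t,x), &&(t,x)\in I\times\Omega,\\
v(t,x)&=0, &&(t,x)\in I\times\partial\Omega,\\
v(0,x)&=0, &&x\in\Omega,
\end{aligned}\tag{1.1}
$$

where $I=(0,T)$ and $\Omega\subset\mathbb R^3$ is a convex polyhedron. We measure errors in the spaces

$$\mathbb X=L^\infty(\Omega;L^2(I)),\qquad \mathbb Y=L^2(I;L^\infty(\Omega)).$$

The first is natural for control by point sources, where the optimality condition contains the adjoint state at a fixed point as an element of $L^2(I)$. We always have $\|\cdot\|_{\mathbb X}\le\|\cdot\|_{\mathbb Y}$, and the gap can be large. For the indicator function of a layer of width $h$ moving at unit speed, the two norms are of order $h^{1/2}$ and $1$.

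For linear elements in space and piecewise constants in time, Leykekhman and Vexler [13, Theorem 3.3 with $p=\infty$] proved, under mild conditions on the time steps, that

$$
\|v-v_{kh}\|_{\mathbb X}\le c\ln\frac Tk\,|\ln h|\inf_{\chi}\big(\|v-\chi\|_{\mathbb Y}+\|\pi_kv-\chi\|_{\mathbb Y}\big).\tag{1.2}
$$

Here $k$ is the largest time step, $h$ is the mesh size, $\chi$ runs through the discrete space, and $\pi_k$ interpolates in time. Because the norms differ, they speak of a best-approximation-*type* estimate. This raises two questions. Is the change of norm necessary, and how large is the factor that time stepping really causes?

In two dimensions, (1.2) is known with the factor $|\ln h|$ alone, again with $\mathbb Y$ on the right; see [12, 16]. Best approximation in $L^\infty(I\times\Omega)$, up to logarithms, is shown in [14]. The factor $\ln(T/k)$ in (1.2) comes from the discrete maximal regularity of [15], applied in $L^2(I;L^1(\Omega))$. The logarithm-free result of [9] requires a reflexive space and does not cover this case. For the elliptic Ritz projection, a factor $|\ln h|$ cannot in general be avoided with linear elements [7, 10], and it disappears for higher degrees [11]. We know of no lower bound for the temporal factor in (1.2), and of no version with $\mathbb X$ on the right.

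We answer both questions for elements of degree $s\ge1$ in space and $r\ge0$ in time. We assume a quasi-uniform spatial mesh with $h$ small, and impose no condition on the time mesh. For three pairs of norms $(\mathbb E,\mathbb F)$ we prove

$$
\|v-v_{kh}\|_{\mathbb E}\le c\,\ell_h\inf_{\chi\in L^2(I;V_h)}\|v-\chi\|_{\mathbb F}+c\,\beta\,\|v-\pi_kv\|_{\mathbb F},\tag{1.3}
$$

where $V_h$ is the finite element space, $\ell_h=|\ln h|$ for $s=1$, and $\ell_h=1$ for $s\ge2$. Our main result is that on *each* mesh the order of $\beta$ cannot be lowered, however large the first coefficient is made. With $\ell_{kh}=\ln\big(2+T/(k+h^2)\big)$, the orders are as follows.

| $\mathbb E$ | $\mathbb F$ | $\beta$ | $r=0$, $\ k_{\min}\ge ck^\gamma$ | $r\ge1$ |
|---|---|---|---|---|
| $\mathbb X$ | $\mathbb Y$ | $\sqrt\Lambda$ | $\sqrt{\ell_{kh}}$ | $1$ |
| $\mathbb X$ | $\mathbb X$ | $\sqrt N$ | $\sqrt{\ell_{kh}}$ | $\sqrt N$ |
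| $\mathbb Y$ | $\mathbb Y$ | $\Lambda$ | $\ell_{kh}$ | $1$ |

The numbers $N$ and $\Lambda$ are defined in (2.3). Roughly, $N$ counts the scales that occur somewhere in the time mesh, and $\Lambda$ counts those that occur at the same time. The fourth column contains the setting of [13]. There the change of norm is unnecessary, and the temporal logarithm has the sharp exponent $\frac12$. In general the change of norm is necessary; see Example 2.4. We do not address the sharpness of $\ell_h$ or of the control error estimate in [13].

The upper bounds treat the scheme as a sum of two commuting operators, in the spirit of [2, 8]. We combine the operator Poisson kernel from dilation theory [19] with an unbalanced Haar system (cf. [6]) fitted to the time mesh. The lower bounds use functions with nested holes, which the discrete solution operator fills in, one for each scale.

We write $\|\cdot\|_\Omega$ and $\|\cdot\|_I$ for the $L^2$ norms, and $\|\cdot\|_\infty$ for the maximum norm on $\Omega$ and the induced operator norm. Generic constants $c$ depend only on $\Omega$, $T$, $r$, $s$, and the quasi-uniformity constant. The symbol $\simeq$ denotes equivalence up to such constants.

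Section 2 describes the discretization and states the results. Sections 3 and 4 provide the tools in space and in time. The upper bounds are proved in section 5 and the lower bounds in section 6.

## 2. Discretization and main results.

Let $0=t_0<\dots<t_M=T$ be arbitrary. Put $I_m=(t_{m-1},t_m]$, $k_m=|I_m|$, $k=\max k_m$, and $k_{\min}=\min k_m$. Let $S_k$ be the space of functions that are polynomials of degree at most $r$ on each $I_m$ and vanish outside $(0,T]$. The jump at $t_m$ is $[\varphi]_m=\varphi(t_m+0)-\varphi(t_m)$.

Let $V_h\subset H_0^1(\Omega)$ be the Lagrange space of degree $s$ on a quasi-uniform tetrahedral mesh, with nodal interpolant $i_h$. Throughout, $h\le h_0$, where $h_0\le\min(e^{-1},\sqrt T)$ is small enough that $V_h\neq\{0\}$. We set $X^{r,s}_{k,h}=S_k\otimes V_h$.

For $f\in L^2(I\times\Omega)$ the solution of (1.1) belongs to

$$\mathcal V=L^2(I;H^1_0(\Omega)\cap C(\bar\Omega))\cap C(\bar I;L^2(\Omega)).$$

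The cG($s$)dG($r$) approximation $v_{kh}\in X^{r,s}_{k,h}$ of $v\in\mathcal V$ is defined by $B(v-v_{kh},\varphi)=0$ for all $\varphi\in X^{r,s}_{k,h}$, where

$$
B(v,\varphi)=-\sum_{m=1}^M(v,\varphi_t)_{I_m\times\Omega}-\sum_{m=1}^M(v(t_m),[\varphi]_m)_\Omega+(\nabla v,\nabla\varphi)_{I\times\Omega}.\tag{2.1}
$$

Let $P_k$ be the $L^2(I)$ projection onto $S_k$. It is a contraction in $\mathbb X$. It is also bounded in $\mathbb Y$, since its kernel is bounded by $c/k_m$ on $I_m\times I_m$ and vanishes elsewhere. Let $L_m\in S_k$ be the Legendre polynomial of degree $r$ on $I_m$ with $L_m(t_m)=1$, extended by zero. The usual interpolant [20, Chapter 12] is

$$
\pi_kv=P_kv+\sum_{m=1}^M(v-P_kv)(t_m)L_m.\tag{2.2}
$$

It reproduces $v(t_m)$ and the moments of order less than $r$ on each $I_m$. For $r=0$ it is the operator in (1.2).

We next introduce the scales of the time mesh. Put $\tau_j=2^{-j}T$, and let $J$ be the largest integer with $\tau_J\ge h^2$. For $0\le j\le J$, the family $\mathcal Q_j$ consists of

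- all intervals $(t_n,t_m]$ with length in $[\tau_j,2\tau_j)$, if $r=0$;
- all time steps $I_m$ with length in $[\tau_j,2\tau_j)$, if $r\ge1$.

For an interval $U\subset(0,T]$, let $U_j$ be the union of the members of $\mathcal Q_j$ contained in $U$. We define

$$
N=1+\#\{0\le j\le J:\mathcal Q_j\ne\emptyset\},\qquad
\Lambda=1+\sup_U\frac1{|U|}\sum_{j=0}^J|U_j|.\tag{2.3}
$$

Clearly $1\le\Lambda\le N\le c|\ln h|$. If $r\ge1$, the sets $U_j$ are disjoint, so $\Lambda\le2$.

If $r=0$, $1\le j\le J$, and $\tau_j\ge k$, then consecutive members of $\mathcal Q_j$ cover at least half of $I$. Hence, for $r=0$,

$$c^{-1}\ell_{kh}\le\Lambda\le N\le c\ln\big(2+T/(k_{\min}+h^2)\big).$$

Under the condition $k_{\min}\ge ck^\gamma$ of [13], both numbers are therefore of order $\ell_{kh}$, with constants that also depend on this condition.

In the following, $(\mathbb E,\mathbb F,\beta)$ is any one of the triples

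$$
(\mathbb X,\mathbb Y,\sqrt\Lambda),\qquad(\mathbb X,\mathbb X,\sqrt N),\qquad(\mathbb Y,\mathbb Y,\Lambda).\tag{2.4}
$$

**THEOREM 2.1** (upper bounds). *For each triple in (2.4), the estimate (1.3) holds for all $v\in\mathcal V$.*

**THEOREM 2.2** (lower bounds). *Fix the two meshes and a triple in (2.4). Suppose that $C_1,C_2<\infty$ and that*

$$
\|v-v_{kh}\|_{\mathbb E}\le C_1\inf_{\chi\in L^2(I;V_h)}\|v-\chi\|_{\mathbb F}+C_2\|v-\pi_kv\|_{\mathbb F}\tag{2.5}
$$

*for all $v\in C_c^\infty((0,T]\times\Omega)$. Then $C_2\ge c^{-1}\beta$, where $c$ depends neither on $C_1$ nor on the meshes.*

The proofs are given in sections 5 and 6. In the form used in (1.2), the results read as follows.

**COROLLARY 2.3** (best approximation). *The smallest constant $C$ such that*

$$
\|v-v_{kh}\|_{\mathbb E}\le C\inf_{\chi\in X_{k,h}^{r,s}}\big(\|v-\chi\|_{\mathbb F}+\|\pi_kv-\chi\|_{\mathbb F}\big)\quad\text{for all }v\in\mathcal V\tag{2.6}
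$$

*satisfies $C\simeq\beta$ if $s\ge2$, and $c^{-1}\beta\le C\le c|\ln h|$ if $s=1$.*

*Proof.* The infimum in (2.6) dominates both approximation errors in (1.3). Conversely, it is at most $c$ times their sum. To see this, take $\chi=P_k\tilde\chi$ with $\tilde\chi\in L^2(I;V_h)$, and write $\pi_kv-\chi=P_k(\pi_kv-v)+P_k(v-\tilde\chi)$. Now apply the two theorems. ∎

*Example* 2.4. Let $r\ge1$, $s\ge2$, $t_m=T(m/M)^2$, and $h\le1/M$. For large $M$ this time mesh satisfies all the conditions of [13]. The steps are $T(2m-1)/M^2$, so $N\simeq\ln M$, while $\Lambda\le2$. Thus (2.6) holds uniformly for $(\mathbb X,\mathbb Y)$ and for $(\mathbb Y,\mathbb Y)$, but its best constant for $(\mathbb X,\mathbb X)$ is of order $\sqrt{\ln M}$.

The temporal constants also separate for $r=0$. If $t_m=2^{m-M}T$ for $m\ge1$, then all members of $\mathcal Q_j$ lie in $(0,4\tau_j]$. Hence $\Lambda\le9$, whereas $N\simeq\min(M,|\ln h|)$.

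For dG(0), the logarithms also appear in the convergence rates for solutions with bounded derivatives. Let $\mathcal W$ be the set of $v\in\mathcal V$ with $v(0)=0$ and $|v_t|+|\nabla^2v|\le1$ almost everywhere.

**THEOREM 2.5** (convergence rates). *Let $r=0$, let the time mesh be uniform with $k$ sufficiently small, and let $\ell_hh^2\le k$. Then*

$$
\sup_{v\in\mathcal W}\|v-v_{kh}\|_{\mathbb X}\simeq k\Big(\ln\frac Tk\Big)^{1/2},\qquad
\sup_{v\in\mathcal W}\|v-v_{kh}\|_{\mathbb Y}\simeq k\ln\frac Tk .
$$

This theorem is proved in section 6.

## 3. Resolvent estimates in weighted norms.

Let $P_h$ and $R_h$ be the $L^2$ and Ritz projections onto $V_h$, and let $A_h=-\Delta_h$ be the discrete Laplacian. All spaces are complexified when needed. In this section the pairing $(\cdot,\cdot)_\Omega$ is bilinear.

For $y\in\Omega$, define $\delta_h\in V_h$ by $(\delta_h,\chi)_\Omega=\chi(y)$ for $\chi\in V_h$. On quasi-uniform meshes $\|P_h\|_\infty\le c$ by [4], that is, $\|\delta_h\|_{L^1(\Omega)}\le c$. We have $(A_hR_h\phi)(y)=(\nabla\phi,\nabla\delta_h)_\Omega$. Cellwise integration by parts and inverse estimates therefore give

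$$
\|A_hR_h\phi\|_\infty\le c_0h^{-2}\|\phi\|_\infty,\qquad\phi\in H^1_0(\Omega)\cap C(\bar\Omega).\tag{3.1}
$$

In particular, $\|A_h\|_\infty\le c_0h^{-2}$ on $V_h$. On $H^1_0(\Omega)\cap C(\bar\Omega)$ we also consider the operator

$$\Psi(z)=(z+A_h)^{-2}A_h(R_h-P_h).$$

**LEMMA 3.1.** *There are $\vartheta\in(0,\frac\pi2)$ and $\kappa\ge0$, independent of $h$ and with $\kappa>0$ if $s\ge2$, such that*

$$
\|(z-A_h)^{-1}P_h\|_\infty\le\frac c{1+|z|}\qquad\text{for }|\arg z|\ge\vartheta,\tag{3.2}
$$

$$
\|\Psi(\rho)\|_\infty\le\frac c\lambda\min\big((h^2\lambda)^\kappa,(h^2\lambda)^{-1}\big)\qquad\text{for }\rho>0,\ \lambda=1+\rho.\tag{3.3}
$$

Estimates of the form (3.2) are known; see [1, 17]. We obtain (3.2) on the way to (3.3).

Let $z=\mathrm i\omega$ with $|\omega|\le2c_0h^{-2}$, and put $\lambda=1+|\omega|$, so that $h^2\lambda\le c$. Define $a_z(u,\phi)=z(u,\phi)_\Omega+(\nabla u,\nabla\phi)_\Omega$. For $0<\gamma\le1$ and $\nu\in\{-1,0,1\}$ we introduce

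$$
\sigma(x)=\exp\Big(\gamma\sqrt{1+\lambda|x-y|^2}\Big),\qquad
\|u\|_{(\nu)}^2=\lambda\|\sigma^\nu u\|_\Omega^2+\|\sigma^\nu\nabla u\|^2_\Omega .
$$

The weight varies by at most a fixed factor on each cell. It satisfies $|\nabla^n\sigma^\mu|\le c\gamma\lambda^{n/2}\sigma^\mu$ for $1\le n\le s+1$ and $|\mu|\le2$. Moreover, $|a_z(u,\phi)|\le\|u\|_{(\nu)}\|\phi\|_{(-\nu)}$.

**LEMMA 3.2.** *Let $\gamma$ be sufficiently small, independently of $h$, $y$, and $\omega$. Let $u\in H^1_0(\Omega)$ solve $zu-\Delta u=f\in L^2(\Omega)$, and let $u_h=(z+A_h)^{-1}P_hf$. Then*

$$
\lambda^{1/2}\|u\|_{(\nu)}+\|\sigma^\nu u\|_{H^2(\Omega)}\le c\|\sigma^\nu f\|_\Omega,
$$

$$
\|u_h-i_hu\|_{(\nu)}\le c\|u-i_hu\|_{(\nu)}\le ch\|\sigma^\nu f\|_\Omega .
$$

*Proof.* For $\phi\in H^1_0(\Omega)$, the number $a_z(\phi,\sigma^{2\nu}\bar\phi)$ differs from $\mathrm i\omega\|\sigma^\nu\phi\|_\Omega^2+\|\sigma^\nu\nabla\phi\|_\Omega^2$ by at most $c\gamma\|\phi\|^2_{(\nu)}$. Together with the Poincaré inequality for $\sigma^\nu\phi$, this gives, for small $\gamma$,

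$$
\|\phi\|_{(\nu)}^2\le c\,|a_z(\phi,\sigma^{2\nu}\bar\phi)|.\tag{3.4}
$$

The choice $\phi=u$ bounds $\lambda^{1/2}\|u\|_{(\nu)}$. The equation then yields $\|\Delta(\sigma^\nu u)\|_\Omega\le c\|\sigma^\nu f\|_\Omega$. By convexity of $\Omega$, the same bound holds for $\|\sigma^\nu u\|_{H^2(\Omega)}$, and hence for $\|\sigma^\nu\nabla^2u\|_\Omega$. This also proves the bound for $u-i_hu$.

Let $e=u_h-i_hu$ and $\chi=i_h(\sigma^{2\nu}\bar e)$. On a cell $K$ the derivatives of $e$ of order $s+1$ vanish. The Leibniz rule and inverse estimates give

$$|\sigma^{2\nu}\bar e|_{H^{s+1}(K)}\le c\gamma h^{-s}\lambda^{1/2}\|\sigma^{2\nu}e\|_{L^2(K)}.$$

Consequently $\|\sigma^{2\nu}\bar e-\chi\|_{(-\nu)}\le c\gamma\|e\|_{(\nu)}$. For small $\gamma$, (3.4) and Galerkin orthogonality imply

$$\|e\|_{(\nu)}^2\le c|a_z(e,\chi)|=c|a_z(u-i_hu,\chi)|\le c\|u-i_hu\|_{(\nu)}\|e\|_{(\nu)}.\qquad∎$$

*Proof of Lemma* 3.1. Fix $\gamma$ as in Lemma 3.2. Then $\int_\Omega\sigma^{-2}\le\int_\Omega\sigma^{-1}\le c\lambda^{-3/2}$.

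*Step 1: The resolvent.* Let $g=(z+A_h)^{-1}\delta_h$, so that $u_h(y)=(g,f)_\Omega$. We use Lemma 3.2 with $\nu=-1$. Agmon's inequality gives

$$
|i_hu(y)|\le c\|\sigma^{-1}u\|_{H^1(\Omega)}^{1/2}\|\sigma^{-1}u\|_{H^2(\Omega)}^{1/2}\le c\lambda^{-1/4}\|\sigma^{-1}f\|_\Omega .
$$

An inverse estimate and the Sobolev inequality give

$$
|(u_h-i_hu)(y)|\le ch^{-1/2}\|\sigma^{-1}(u_h-i_hu)\|_{L^6(\Omega)}\le ch^{1/2}\|\sigma^{-1}f\|_\Omega .
$$

Since $h^{1/2}\le c\lambda^{-1/4}$, duality and the Cauchy–Schwarz inequality yield

$$
\|\sigma g\|_\Omega\le c\lambda^{-1/4},\qquad\|g\|_{L^1(\Omega)}\le c\lambda^{-1}.\tag{3.5}
$$

Thus $\|(\mathrm i\omega+A_h)^{-1}P_h\|_\infty\le c/(1+|\omega|)$ for $|\omega|\le2c_0h^{-2}$. For larger $|\omega|$ the same bound follows from (3.1) and a Neumann series. The maximum principle for the rational function $(1+z)(z+A_h)^{-1}P_h$ extends it to $\operatorname{Re}z\ge0$. Neumann series around the imaginary axis extend it to a wider sector. This proves (3.2).

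*Step 2: The operator $\Psi$.* By (3.1) and (3.2), we have $\|\Psi(\rho)\|_\infty\le ch^{-2}(1+\rho)^{-2}$ and $\|\Psi(\rho)\|_\infty\le c\|\Psi(\mathrm i\rho)\|_\infty$. It therefore suffices to bound $\Psi(z)$ for $z=\mathrm i\omega$ as above.

Take $f=g$ in Lemma 3.2, and set $e=u_h-u$. Since $A_hu_h=g-zu_h$, we obtain

$$(\Psi(z)\phi)(y)=a_z(u_h,\phi)-(g,\phi)_\Omega=a_z(e,\phi).$$

This functional is a measure $\mathcal E$ with polynomial densities $p_K$ on the cells and $p_F$ on the interior faces. Put $e_K^2=\lambda\|e\|_{L^2(K)}^2+\|\nabla e\|^2_{L^2(K)}$. Testing with cell and face bubble functions, as in the efficiency proof for residual estimators [21], gives

$$
\|p_K\|_{L^2(K)}\le ch^{-1}e_K,\qquad\|p_F\|_{L^2(F)}\le ch^{-1/2}(e_K+e_{K'})\quad\text{for }F=K\cap K'.
$$

Hence, by two applications of the Cauchy–Schwarz inequality,

$$
|\mathcal E|(\Omega)\le ch^{1/2}\sum_Ke_K\le ch^{-1}\lambda^{-3/4}\|e\|_{(1)}^{1/2}\|e\|_{(0)}^{1/2}.\tag{3.6}
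$$

By Lemma 3.2 and (3.5), both norms of $e$ are at most $ch\lambda^{-1/4}$. This proves (3.3) with $\kappa=0$.

Now let $s\ge2$. On a convex polyhedron there is $\varepsilon\in(0,\frac12)$ such that $\|u\|_{H^{2+\varepsilon}(\Omega)}\le c\|\Delta u\|_{H^\varepsilon(\Omega)}$ for $u\in H^1_0(\Omega)$; see [3]. The operator $\Delta(z-\Delta)^{-1}$ is a contraction in $L^2(\Omega)$ and in $H^1_0(\Omega)$. Moreover, $\|\nabla g\|_\Omega^2\le|g(y)|\le ch^{-1/2}\|\nabla g\|_\Omega$. Therefore

$$
\|e\|_{(0)}\le c\|u-i_hu\|_{(0)}\le ch^{1+\varepsilon}\|g\|_\Omega^{1-\varepsilon}\|\nabla g\|_\Omega^\varepsilon\le ch\lambda^{-1/4}(h^2\lambda)^{\varepsilon/4}.
$$

Inserting this into (3.6) proves (3.3) with $\kappa=\varepsilon/8$. ∎

All these spatial operators are given by integration against measures. By Minkowski's inequality, their maximum norm bounds also hold in $\mathbb X$ and in $\mathbb Y$.

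## 4. Estimates for the discrete time derivative.

Define $D\colon S_k\to S_k$ by

$$(Dw,\varphi)_I=-\sum_{m=1}^M(w,\varphi')_{I_m}-\sum_{m=1}^Mw(t_m)[\varphi]_m$$

for real $w$ and $\varphi$. On complex functions, $(\cdot,\cdot)_I$ denotes the Hermitian product. Integration by parts shows that

$$
\operatorname{Re}(Dw,w)_I=\frac12\sum_{m=0}^M|[w]_m|^2,\qquad D\pi_k\theta=P_k\theta'\quad\text{for }\theta\in H^1(I),\ \theta(0)=0.\tag{4.1}
$$

An eigenvector with a purely imaginary eigenvalue $z$ would be continuous and solve $w'=zw$, $w(0)=0$, which is impossible. The spectrum of $D$ thus lies in the open right half-plane. By (4.1), the $L^2(I)$ norm of $(D+z)^{-1}$ is at most $1/\operatorname{Re}z$ for $\operatorname{Re}z>0$. For $\rho>0$, both $\rho(D+\rho)^{-1}$ and $D(D+\rho)^{-1}$ are contractions.

The first lemma is the classical Poisson formula for an accretive operator; cf. [19].

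**LEMMA 4.1.** *The operators $\Pi(\omega)=\frac1{2\pi}\big((D-\mathrm i\omega)^{-1}+(D^*+\mathrm i\omega)^{-1}\big)$ are positive semidefinite. For every rational function $F$ that is bounded in the right half-plane,*

$$F(D)=\int_{\mathbb R}F(\mathrm i\omega)\Pi(\omega)\,d\omega .$$

*Proof.* We have $2\pi\Pi(\omega)=(D-\mathrm i\omega)^{-1}(D+D^*)(D^*+\mathrm i\omega)^{-1}\ge0$. Since $(D-z)^{-1}+(D^*+z)^{-1}=O(|z|^{-2})$, we may close the contour in the right half-plane. Only the first term has poles there, and the residue theorem gives the formula. ∎

Next we identify the polynomials on each $I_m$ with those on $(0,1]$, and view operators on $S_k$ as block matrices. Let $\Gamma=\{z:|\arg z|=\vartheta\}$, and put

$$p_{mn}(\rho)=\prod_{l=n}^m(1+k_l\rho)^{-1}.$$

For $r=0$, the operator $(D+\rho)^{-1}$ is lower triangular with entries $k_np_{mn}(\rho)$. The next lemma compares the general case with this one; cf. [5].

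**LEMMA 4.2.** *There is $c_1>0$ with the following property. For $z\in\Gamma$ and $\rho=c_1|z|$, the matrix $(D+z)^{-1}$ is block lower triangular, and its block $(m,n)$ has norm at most $ck_np_{mn}(\rho)$. If $r\ge1$ and $m>n$, the action of this block on $L_n$ satisfies the same bound with the additional factor $\min(1,k_n\rho)$.*

*Proof.* Let $\hat D$ be the operator $D$ for the single step $(0,1]$. Put $\hat G(z)=(\hat D+z)^{-1}$, and let the polynomial $\hat\delta$ represent evaluation at $0$. Then $\|\hat G(z)\|\le c/(1+|z|)$ on $\Gamma$. The equation $(D+z)u=f$ reads

$$u_m=\hat G(k_mz)\big(k_mf_m+u_{m-1}(1)\hat\delta\big),\qquad u_0=0.$$

Let $q(z)=(\hat G(z)\hat\delta)(1)$. By (4.1),

$$|q(z)|^2\le1-2\operatorname{Re}z\,\|\hat G(z)\hat\delta\|^2_{L^2(0,1)}.$$

The last norm is bounded below on bounded parts of $\Gamma$, and $q(z)=O(1/|z|)$ at infinity. Hence $|q(z)|\le(1+c_1|z|)^{-1}$ on $\Gamma$ for some $c_1>0$.

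The diagonal blocks are $k_m\hat G(k_mz)$. For $m>n$, the block maps $f_n$ to

$$k_n\,(\hat G(k_nz)f_n)(1)\prod_{n<l<m}q(k_lz)\ \hat G(k_mz)\hat\delta .$$

This proves the first bound. If $r\ge1$, then $(\hat G(0)L_n)(1)=\int_0^1L_n=0$, which gives the additional factor. ∎

Let $\mathcal M$ be the uncentered Hardy–Littlewood maximal operator. The number $\Lambda$ enters through the following form of Carleson's embedding theorem; cf. [18, Chapter II].

**LEMMA 4.3.** *For each $0\le j\le J$, let $\mathcal F_j\subset\mathcal Q_j$ consist of disjoint intervals. Then*

$$\sum_{j=0}^J\sum_{Q\in\mathcal F_j}|Q|\big(\inf_Q\mathcal Mf\big)^2\le c\Lambda\|f\|_I^2 .$$

*Proof.* Every $Q$ with $\inf_Q\mathcal Mf>\alpha$ lies in a component of the open set $\{\mathcal Mf>\alpha\}$. By (2.3), the total length of these intervals is at most $\Lambda|\{\mathcal Mf>\alpha\}|$. Multiply by $2\alpha$, integrate over $\alpha>0$, and use the boundedness of $\mathcal M$ in $L^2$. ∎

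Let $Z=\operatorname{span}\{L_1,\dots,L_M\}$. By (2.2), $\pi_k-P_k$ takes values in $Z$. For $r=0$ we have $Z=S_k$. We say that $\zeta\in Z$ *has scale* $\tau_j$ if, for all $\rho>0$,

$$
\|\rho(D+\rho)^{-1}\zeta\|_I\le c(\tau_j\rho)^{1/2}\|\zeta\|_I,\tag{4.2a}
$$

$$
\|D(D+\rho)^{-1}\zeta\|_I\le c(\tau_j\rho)^{-1/2}\|\zeta\|_I,\tag{4.2b}
$$

where $c$ is the fixed constant provided by the next lemma.

**LEMMA 4.4.** *There is an orthogonal decomposition $Z=Z_0\oplus\dots\oplus Z_{J+1}$, with orthogonal projections $\Theta_j\colon L^2(I)\to Z_j$, such that the following hold.*

(a) *For $j\le J$, the elements of $Z_j$ have scale $\tau_j$. Those of $Z_{J+1}$ satisfy (4.2a) with $j=J+1$.*

(b) *For $j\le J$ there is a family $\mathcal F_j\subset\mathcal Q_j$ of disjoint intervals with*

$$\|\Theta_jf\|_I^2\le c\sum_{Q\in\mathcal F_j}|Q|\big(\inf_Q\mathcal Mf\big)^2 .$$

*Furthermore, let $Q\in\mathcal Q_j$. If $r\ge1$ and $Q=I_m$, then $L_m$ has scale $\tau_j$. If $r=0$, then every real $\zeta\in S_k$ with $|\zeta|=1_Q$ that is constant on each half of $Q$ has scale $\tau_j$.*

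*Proof. Step 1: A criterion for* (4.2b). Suppose that $\zeta\in S_k$ is a polynomial on each of finitely many disjoint intervals of length at least $\tau_j/2$, and vanishes elsewhere. We show (4.2b), for which we may assume $\tau_j\rho\ge1$. Put

$$\theta_m(t)=\big(1-\rho(t-t_m)\big)_+1_{\{t>t_m\}},\qquad e=\sum_{m<M}[\zeta]_m\theta_m,\qquad \tilde e=\sum_{m<M}|[\zeta]_m|\theta_m.$$

Inverse estimates give $\sum_m|[\zeta]_m|^2\le c\tau_j^{-1}\|\zeta\|_I^2$, and they bound the $L^2$ norm of the piecewise derivative of $\zeta$ by $c\tau_j^{-1}\|\zeta\|_I$. The functions $\theta_m$ with $[\zeta]_m\ne0$ have bounded overlap. Thus $\theta=\zeta-e$ lies in $H^1(I)$, vanishes at $0$, and satisfies

$$\rho^{-1}\|\theta'\|_I+\|\tilde e\|_I\le c(\tau_j\rho)^{-1/2}\|\zeta\|_I.$$

Since $\tilde e$ is nonincreasing on each $I_m$, we have $k_m|e(t_m)|^2\le\int_{I_m}\tilde e^2$. Hence $\|\pi_ke\|_I\le c\|\tilde e\|_I$ by (2.2). Now (4.2b) follows from $\zeta=\pi_k\theta+\pi_ke$ and (4.1).

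*Step 2: A criterion for* (4.2a). The left-hand side of (4.2a) is at most $\min(\|\zeta\|_I,\rho\|D^{-1}\zeta\|_I)$. It therefore suffices that

$$\|D^{-1}\zeta\|_I\le c\tau_j\|\zeta\|_I.\tag{4.3}$$

By (4.1), $D^{-1}\zeta=\pi_k\int_0^t\zeta$.

*Step 3: The case $r\ge1$.* For $j\le J$, let $Z_j$ be spanned by the $L_m$ with $I_m\in\mathcal Q_j$. Let $Z_{J+1}$ be spanned by the remaining $L_m$. The primitive of $L_m$ is supported in $\bar I_m$ and bounded by $k_m$, so (4.3) holds. Step 1 applies for $j\le J$, and (b) holds with $\mathcal F_j=\mathcal Q_j$.

*Step 4: The case $r=0$.* Choose $j_*>J$ with $\tau_{j_*}\le k_{\min}$, and let $\mathcal N_{j_*}$ be the set of all nodes. To obtain $\mathcal N_{j-1}$ from $\mathcal N_j$, keep the node $0$, move to the right, and keep a node whenever its distance from the last kept node is at least $\tau_{j-1}$. The points of $\mathcal N_j$ are at least $\tau_j$ apart, and $\mathcal N_{-1}=\{0\}$. By downward induction,

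$$\mathcal N_j\cap(t_m-2\tau_j,t_m]\neq\emptyset\qquad\text{for all }m.\tag{4.4}$$

Let $S^j=\operatorname{span}\{1_{(0,a]}:a\in\mathcal N_j\}$. Put $Z_j=S^j\ominus S^{j-1}$ for $j\le J$, and $Z_{J+1}=S_k\ominus S^J$. Step 1 applies to $Z_j$ for $j\le J$.

Let $\zeta\in Z_j$ with $j\le J+1$. Its primitive vanishes on $\mathcal N_{j-1}$. For $a\in\mathcal N_{j-1}$, let $a^*$ be the last node before the next point of $\mathcal N_{j-1}$, or $a^*=T$ if there is no next point. Then $D^{-1}\zeta$ vanishes outside the intervals $(a,a^*]$, and on each of them it is bounded by $\int_a^{a^*}|\zeta|$. By (4.4), $a^*-a<4\tau_j$. This proves (4.3), and hence (a).

Two consecutive points of $\mathcal N_j$ cannot both be discarded. So if $a'\in\mathcal N_j\setminus\mathcal N_{j-1}$, its neighbors $a<a'<a''$ in $\mathcal N_j$ belong to $\mathcal N_{j-1}$. For $j\le J$ we have $Q=(a,a']\in\mathcal Q_j$, and $Q'=(a',a'']$ has length at least $\tau_j$. Put

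$$\psi_Q=1_Q-\frac{|Q|}{|Q'|}1_{Q'},$$

omitting the second term if $a''$ does not exist. These functions lie in $Z_j$ and have disjoint supports. Counting dimensions shows that they form a basis of $Z_j$. Since $|Q\cup Q'|\le3|Q'|$, we have $|(f,\psi_Q)_I|\le4|Q|\inf_Q\mathcal Mf$. Also $\|\psi_Q\|_I^2\ge|Q|$. This proves (b).

Finally, let $|\zeta|=1_Q$ as in the last assertion, and let $u=\rho(D+\rho)^{-1}\zeta$. Since $p_{mn}\le1$, we have $|u|\le\rho|Q|$. By (4.1), $\|u\|_I^2\le(\zeta,u)_I\le\rho|Q|^2$, which is (4.2a). Step 1 gives (4.2b). ∎

## 5. Proof of Theorem 2.1.

The first two terms of (2.1) depend only on $\pi_kv$, and the last depends only on $P_kv$. The scheme therefore reads $(D+A_h)v_{kh}=DP_h\pi_kv+A_hR_hP_kv$. We introduce

$$\mathcal T=D(D+A_h)^{-1}P_h,\qquad\mathcal G=P_h+(D+A_h)^{-1}A_h(R_h-P_h).$$

Then $v_{kh}=\mathcal GP_kv+\mathcal T(\pi_k-P_k)v$, and $\mathcal G$ is the identity on $X^{r,s}_{k,h}$. For each $\chi\in L^2(I;V_h)$ we obtain

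$$
v-v_{kh}=(\mathrm{Id}-P_k)(v-\pi_kv)+(\mathrm{Id}-\mathcal G)P_k(v-\chi)+\mathcal TP_k(v-\pi_kv).\tag{5.1}
$$

As a function of time, the argument of $\mathcal T$ lies in $Z$. It remains to estimate $\mathcal G$ and the restriction of $\mathcal T$ to $Z\otimes L^\infty(\Omega)$, which we do in three lemmas.

We will use Cauchy's formula

$$
F(A_h)=\frac1{2\pi\mathrm i}\int_\Gamma F(z)\otimes(z-A_h)^{-1}\,dz,\tag{5.2}
$$

with $\Gamma$ oriented downward. It holds for matrix-valued rational functions $F$ that vanish at infinity and have no poles in $\operatorname{Re}z\ge0$.

For $w\in S_k\otimes L^\infty(\Omega)$ we write $|w|_m=\|w\|_{L^\infty(I_m\times\Omega)}$. Then $\|w\|_{\mathbb Y}^2\simeq\sum_mk_m|w|_m^2$.

**LEMMA 5.1.** *On $S_k\otimes(H^1_0(\Omega)\cap C(\bar\Omega))$, the operator $\mathcal G$ has norm at most $c\ell_h$, both in $\mathbb X$ and in $\mathbb Y$.*

*Proof.* For $z\in\Gamma$, the operator $(D+z)^{-1}$ has norm at most $c/|z|$ in both spaces. In $\mathbb X$ this is its $L^2(I)$ bound. In $\mathbb Y$ it follows from Lemma 4.2 and the $L^2(I)$ bound for the case $r=0$.

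Since $6\int_0^\infty\rho a^2(\rho+a)^{-4}d\rho=1$ for $a>0$, we have

$$
\mathcal G-P_h=6\int_0^\infty F_\rho(A_h)\Psi(\rho)\,d\rho,\qquad F_\rho(z)=\frac{\rho z^2}{(\rho+z)^2}(D+z)^{-1}.
$$

By (5.2) and (3.2), the norm of $F_\rho(A_h)$ is at most $c\int_0^\infty\rho(\rho+t)^{-2}dt=c$. By (3.3), $\int_0^\infty\|\Psi(\rho)\|_\infty\,d\rho\le c\ell_h$. ∎

The square roots come from the next lemma, which shows that different scales contribute almost orthogonally at a fixed point.

**LEMMA 5.2.** *For $w\in Z\otimes L^\infty(\Omega)$ there holds*

$$
\|\mathcal Tw\|_{\mathbb X}^2\le c\sum_{j=0}^{J+1}\|\Theta_jw\|^2_{\mathbb X}\le c\min\big(N\|w\|_{\mathbb X}^2,\ \Lambda\|w\|_{\mathbb Y}^2\big).
$$

*Proof.* We split $\mathbb R$ into the bands $\Sigma_0=\{|\omega|<\tau_1^{-1}\}$, $\Sigma_{J+1}=\{|\omega|\ge\tau_{J+1}^{-1}\}$, and $\Sigma_l=\{\tau_l^{-1}\le|\omega|<\tau_{l+1}^{-1}\}$ for $1\le l\le J$. By Lemma 4.1,

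$$\int_{\mathbb R}\frac{\rho^2}{\rho^2+\omega^2}(\Pi(\omega)\zeta,\zeta)_I\,d\omega=\operatorname{Re}\big(\rho(D+\rho)^{-1}\zeta,\zeta\big)_I.$$

The same identity holds with $\omega^2$ in the numerator and $D(D+\rho)^{-1}$ on the right. For $\zeta\in Z_j$ we use (4.2a) with $\rho=\tau_{l+1}^{-1}$ if $l<j$, and (4.2b) with $\rho=\tau_l^{-1}$ if $l>j$. This gives

$$
\Big(\int_{\Sigma_l}\|\Pi(\omega)^{1/2}\zeta\|_I^2\,d\omega\Big)^{1/2}\le c\,2^{-|j-l|/4}\|\zeta\|_I,\qquad\zeta\in Z_j.\tag{5.3}
$$

Fix $y\in\Omega$, and define the $Z_j$-valued functions

$$W_j(\omega)=\big(\mathrm i\omega(\mathrm i\omega+A_h)^{-1}P_h\Theta_jw\big)(\cdot,y).$$

The derivative of the operator in this formula is $\mathrm iA_h(\mathrm i\omega+A_h)^{-2}P_h$. By (3.1) and (3.2), its norm is at most $c\min(\lambda^{-1},h^{-2}\lambda^{-2})$, where $\lambda=1+|\omega|$. Hence, for every $l$,

$$\sup_\omega\|W_j(\omega)\|_I+\int_{\Sigma_l}\|W_j'(\omega)\|_I\,d\omega\le c\|\Theta_jw\|_{\mathbb X}.$$

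On each of the at most two components of $\Sigma_l$ we write $W_j(\omega)=W_j(\omega_0)+\int_{\omega_0}^\omega W_j'(\xi)\,d\xi$. We use Minkowski's inequality and apply (5.3) to the vectors $W_j(\omega_0)$ and $W_j'(\xi)$. The result is

$$\Big(\int_{\Sigma_l}\|\Pi(\omega)^{1/2}W_j(\omega)\|_I^2\,d\omega\Big)^{1/2}\le c\,2^{-|j-l|/4}\|\Theta_jw\|_{\mathbb X}.$$

Let $W=\sum_jW_j$. Expanding in eigenfunctions of $A_h$ and using Lemma 4.1, we find $(\mathcal Tw)(\cdot,y)=\int\Pi W\,d\omega$. Since $\int\Pi\,d\omega=\mathrm{Id}$, the Cauchy–Schwarz inequality gives

$$
\|(\mathcal Tw)(\cdot,y)\|_I^2\le\int_{\mathbb R}\|\Pi^{1/2}W\|_I^2\,d\omega\le c\sum_l\Big(\sum_j2^{-|j-l|/4}\|\Theta_jw\|_{\mathbb X}\Big)^2.
$$

Young's convolution inequality proves the first estimate.

For the second, note that $\|\Theta_jw\|_{\mathbb X}\le\|w\|_{\mathbb X}$, and that at most $N$ of the spaces $Z_j$ are nontrivial by Lemma 4.4(b). This gives the bound with $N$. Moreover, $|w(t,x)|\le f(t):=\|w(t)\|_\infty$. Lemmas 4.4(b) and 4.3 therefore bound the sum over $j\le J$ by $c\Lambda\|f\|_I^2$, and the remaining term is at most $\|w\|_{\mathbb Y}^2$. ∎

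**LEMMA 5.3.** *For $w\in Z\otimes L^\infty(\Omega)$ there holds $\|\mathcal Tw\|_{\mathbb Y}\le c\Lambda\|w\|_{\mathbb Y}$.*

*Proof.* The diagonal blocks of $\mathcal T$ are $\hat D(\hat D+k_mA_h)^{-1}P_h$. The function $\hat D(\hat D+z)^{-1}-(1+z)^{-1}$ vanishes at $0$ and at infinity. By (5.2) and (3.2), these blocks are uniformly bounded.

For $m>n$, let $T_{mn}$ be the norm of the block $(m,n)$ on $L_n\otimes L^\infty(\Omega)$, with respect to $|\cdot|_n$ and $|\cdot|_m$. By duality it suffices to show that

$$
\sum_{m>n}k_m\varphi_mT_{mn}|w|_n\le c\Lambda\|\varphi\|_I\|w\|_{\mathbb Y}\tag{5.4}
$$

for every step function $\varphi\ge0$ with values $\varphi_m$ on $I_m$. Since $D(D+z)^{-1}=\mathrm{Id}-z(D+z)^{-1}$, formula (5.2) and Lemma 4.2 give

$$
T_{mn}\le ck_n\int_0^\infty\min(1,k_n\rho)^{\min(r,1)}\,p_{mn}(\rho)\,d\rho.\tag{5.5}
$$

*Case 1: $r\ge1$.* Fix $n$ and $\rho$, and put $\mu_m=\rho k_mp_{mn}(\rho)$. These numbers telescope, so that

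$$\sum_{m\ge n}\mu_m\le1,\qquad\sum_{m>n}\mu_m\le(1+k_n\rho)^{-1}.$$

The density $\mu_m/k_m$ decreases with $m$. Hence $\sum_{m\ge n}\mu_m\varphi_m^{3/2}$ is at most the largest average of $\varphi^{3/2}$ over an interval $(t_{n-1},t_m]$. With $\varphi^*=(\mathcal M\varphi^{3/2})^{2/3}$, Hölder's inequality gives

$$\sum_{m>n}\mu_m\varphi_m\le(1+k_n\rho)^{-1/3}\inf_{I_n}\varphi^*.$$

The left-hand side of (5.4) is thus at most

$$
c\sum_nk_n|w|_n\inf_{I_n}\varphi^*\int_0^\infty\frac{\min(1,k_n\rho)}{(1+k_n\rho)^{1/3}}\frac{d\rho}\rho\le c\|w\|_{\mathbb Y}\|\varphi^*\|_I.
$$

Since $\mathcal M$ is bounded in $L^{4/3}$, we have $\|\varphi^*\|_I\le c\|\varphi\|_I$.

*Case 2: $r=0$.* Put $d=t_m-t_{n-1}$. We first verify the smoothing estimate (cf. [5])

$$T_{mn}\le ck_n\min(h^{-2},d^{-1}).\tag{5.6}$$

The block equals $-k_nA_h\prod_{l=n}^m(1+k_lA_h)^{-1}P_h$. Any product of such resolvents is an average of the semigroup $e^{-tA_h}$, which is uniformly bounded by (3.2). Together with (3.1), this gives the bound $ck_nh^{-2}$. Since $\|A_h(1+k_lA_h)^{-1}\|_\infty\le c/k_l$, it also gives $ck_n/d$ if some $k_l\ge d/2$. Otherwise $\sum_{l<l'}k_lk_{l'}\ge d^2/4$, so $p_{mn}(\rho)\le(1+d^2\rho^2/4)^{-1}$. Then (5.6) follows from (5.5).

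Let $f(t)=\|w(t)\|_\infty$. Since $\tau_J<2h^2$, the pairs with $d<\tau_J$ contribute to (5.4) at most

$$ch^{-2}\iint_{|t-t'|<2h^2}\varphi(t)f(t')\,dt\,dt'\le c\|\varphi\|_I\|f\|_I.$$

For every other pair, $(t_{n-1},t_m]$ belongs to some $\mathcal Q_j$. Let $\mathcal F_j$ be a maximal disjoint subfamily of $\mathcal Q_j$. Each member of $\mathcal Q_j$ lies in the concentric dilate $5Q$ of some $Q\in\mathcal F_j$. These pairs therefore contribute at most

$$
c\sum_j\sum_{Q\in\mathcal F_j}\frac1{|Q|}\int_{5Q}\varphi\int_{5Q}f\le c\sum_j\sum_{Q\in\mathcal F_j}|Q|\,\inf_Q\mathcal M\varphi\ \inf_Q\mathcal Mf.
$$

The Cauchy–Schwarz inequality and Lemma 4.3 give (5.4). ∎

Inserting Lemmas 5.1–5.3 into (5.1) completes the proof of Theorem 2.1.

## 6. Proofs of Theorems 2.2 and 2.5.

We first show that $\mathcal T$ fills small holes. Fix $\eta\in C_c^\infty(B_1(0))$ with $0\le\eta\le1$ and $\eta=1$ on $B_{1/2}(0)$. Let $R\ge2$ and $d=\sqrt{\tau_j}$. Given finitely many disjoint balls $B_{Rd}(x_\alpha)\subset\Omega$ and signs $\epsilon_\alpha$, we define

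$$
\Phi^+=\sum_\alpha\epsilon_\alpha\,\eta\Big(\frac{x-x_\alpha}{Rd}\Big),\qquad
\Xi=\sum_\alpha\epsilon_\alpha\frac{|x-x_\alpha|^2}6\,\eta\Big(\frac{R(x-x_\alpha)}d\Big),\qquad
\Phi=\Phi^+-\Delta\Xi.\tag{6.1}
$$

Then $\|\Phi\|_\infty\le c$. In the *hole* $B_{d/(2R)}(x_\alpha)$ we have $\Phi=0$ and $\Phi^+=\epsilon_\alpha$.

**LEMMA 6.1.** *There is $R$, independent of the meshes, of $j$, and of the balls, such that if $h\le d/R$ and $\zeta$ has scale $\tau_j$, then*

$$\|\mathcal T(\zeta\otimes\Phi)-\zeta\otimes\Phi^+\|_{\mathbb Y}\le\tfrac12\|\zeta\|_I .$$

*Proof.* In this proof $c$ does not depend on $R$, and we write $\tau=\tau_j$. For $z\in\Gamma$, the operators $(D+z)^{-1}(D+|z|)$ and $(z-A_h)^{-1}(|z|+A_h)$ are uniformly bounded in $L^2(I)$ and in the maximum norm, respectively. Thus (5.2) gives, for $\theta\in S_k$ and $\phi\in V_h$,

$$
\|(D+A_h)^{-1}(\theta\otimes\phi)\|_{\mathbb Y}\le c\int_0^\infty\|(D+\rho)^{-1}\theta\|_I\,\|(\rho+A_h)^{-1}\phi\|_\infty\,d\rho.\tag{6.2}
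$$

We begin with $\Phi^+$. We have $\|\nabla^2\Phi^+\|_\infty\le c/(R^2\tau)$, and so

$$\|P_h\Phi^+-\Phi^+\|_\infty\le ch^2/(R^2\tau)\le cR^{-4}.$$

The identity $A_hP_h\Phi^+=-P_h\Delta\Phi^++A_hR_h(P_h\Phi^+-\Phi^+)$ and (3.1) give $\|A_hP_h\Phi^+\|_\infty\le c/(R^2\tau)$. We apply (6.2) with $\theta=\zeta$ and $\phi=A_hP_h\Phi^+$, and use (4.2a):

$$
\|(\mathcal T-P_h)(\zeta\otimes\Phi^+)\|_{\mathbb Y}\le c\|\zeta\|_I\int_0^\infty(\tau\rho)^{1/2}\min\Big(1,\frac1{R^2\tau\rho}\Big)\frac{d\rho}\rho\le\frac cR\|\zeta\|_I .
$$

Next, $\|\Xi\|_\infty\le\tau/R^2$, $\|\Xi-i_h\Xi\|_\infty\le ch^2$, and

$$-P_h\Delta\Xi=A_hP_h\Xi+A_h(R_h-P_h)(\Xi-i_h\Xi).$$

The operator $(\rho+A_h)^{-1}A_h(R_h-P_h)=\int_\rho^\infty\Psi(t)\,dt$ has norm at most $c(h^2\rho)^{-1/2}$ by (3.3). Hence

$$\|\rho(\rho+A_h)^{-1}P_h\Delta\Xi\|_\infty\le c\tau\rho/R^2+c(h^2\rho)^{1/2}.$$

The left-hand side is also at most $c$, by (3.2). Since $h^2\le\tau/R^2$, it is bounded by $c\min(1,(\tau\rho)^{1/2}/R)$. Now (6.2) with $\theta=D\zeta$, together with (4.2b), yields

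$$
\|\mathcal T(\zeta\otimes\Delta\Xi)\|_{\mathbb Y}\le c\|\zeta\|_I\int_0^\infty\min\big(1,(\tau\rho)^{-1/2}\big)\min\Big(1,\frac{(\tau\rho)^{1/2}}R\Big)\frac{d\rho}\rho\le\frac{c\ln R}R\|\zeta\|_I .
$$

Adding the three errors and choosing $R$ large proves the lemma. ∎

We fix this $R$ and nest the holes in a binary tree. Fix a ball $B_{d_0}(x_0)\subset\Omega$ and an integer $n_0$ with $2^{n_0/2}\ge4R^2$. We call $j$ *admissible* if $Rh\le\sqrt{\tau_j}\le d_0/(2R)$. At most $c$ indices in $\{0,\dots,J\}$ are not admissible.

Let $j_1<\dots<j_n$ be admissible and congruent modulo $n_0$. Put $d_i=\sqrt{\tau_{j_i}}$, and for $\epsilon\in\{\pm1\}^i$ let

$$x_\epsilon=x_0+R(\epsilon_1d_1+\dots+\epsilon_id_i)\,(1,0,0).$$

The two balls $B_{Rd_i}(x_\epsilon)$ with a common parent are disjoint. For $i=1$ they lie in $B_{d_0}(x_0)$. For $i\ge2$ they lie in the hole of the parent, because $2Rd_i\le d_{i-1}/(2R)$.

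Let $\Phi_i$ and $\Phi_i^+$ be given by (6.1) for the $2^i$ balls of level $i$, with the sign $\epsilon_i$ attached to $x_\epsilon$. At each point at most one $\Phi_i$ is nonzero. Therefore

$$
\sum_{i=1}^n|\Phi_i|\le c,\qquad\Phi_i^+(x_\epsilon)=\epsilon_i\quad\text{for all }\epsilon\in\{\pm1\}^n,\ 1\le i\le n.\tag{6.3}
$$

We put $y=x_{(1,\dots,1)}$, with $n$ entries.

*Proof of Theorem* 2.2. *Step 1: Reduction to $\mathcal T$.* By density, (2.5) holds for all $v\in C(\bar I;V_h)$ with $v(0)=0$. For such $v$, the first term on its right-hand side vanishes.

First take $v=\theta\otimes\chi\ne0$, where $\chi\in V_h$ and $\theta\in C_c^\infty(0,t_1)$ is orthogonal to $S_k$. Then $\pi_kv=v_{kh}=0$, which shows $C_2\ge1$.

Next let $w\in Z\otimes V_h$. Choose uniformly bounded $v_\delta\in C(\bar I;V_h)$ with $v_\delta(t_m)=w(t_m)$, supported within distance $\delta$ of $t_1,\dots,t_M$. As $\delta\to0$, we have $v_\delta\to0$ and $\pi_kv_\delta\to w$ in $\mathbb Y$, and the Galerkin approximations tend to $\mathcal Tw$. Hence $\|\mathcal Tw\|_{\mathbb E}\le C_2\|w\|_{\mathbb F}$. Since $\mathcal T=\mathcal TP_h$, it follows that

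$$
\|\mathcal Tw\|_{\mathbb E}\le cC_2\|w\|_{\mathbb F}\qquad\text{for all real }w\in Z\otimes L^\infty(\Omega).\tag{6.4}
$$

Because $C_2\ge1$, we may assume from now on that $\beta$ exceeds a sufficiently large constant.

*Step 2: The pair $(\mathbb X,\mathbb X)$.* Some residue class modulo $n_0$ contains $n\ge(N-c)/n_0$ admissible indices $j_i$ with $\mathcal Q_{j_i}\ne\emptyset$. By Lemma 4.4 there are real $\zeta_i\in Z$ of scale $\tau_{j_i}$ with $\|\zeta_i\|_I=1$. With independent, uniformly distributed signs $\xi_i$, let

$$w=\sum_{i=1}^n\xi_i\,\zeta_i\otimes\Phi_i.$$

Then $\|w\|_{\mathbb X}\le c$ by (6.3). Writing $\mathsf E$ for the expectation, we obtain from Lemma 6.1

$$\mathsf E\,\|(\mathcal Tw)(\cdot,y)\|_I^2=\sum_{i=1}^n\|\mathcal T(\zeta_i\otimes\Phi_i)(\cdot,y)\|_I^2\ge\frac n4 .$$

For a suitable choice of signs, (6.4) gives $C_2\ge c^{-1}\sqrt N$.

*Step 3: The pair $(\mathbb X,\mathbb Y)$.* Since $\Lambda$ is large, we have $r=0$. By (2.3), there are an interval $U$ and admissible indices $j_1<\dots<j_n$ in one residue class such that

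$$\sum_{i=1}^n|U_{j_i}|\ge(\Lambda-c)|U|/n_0.$$

Let $\mathcal F_i$ be a maximal disjoint family of members of $\mathcal Q_{j_i}$ contained in $U$. Its dilates $5Q$ cover $U_{j_i}$, so

$$\mu:=\sum_{i=1}^n\sum_{Q\in\mathcal F_i}|Q|\ge c^{-1}\Lambda|U|.$$

With $\zeta_Q=1_Q$ and independent, uniformly distributed signs $\xi_Q$, we define

$$
w=\sum_{i=1}^n\sum_{Q\in\mathcal F_i}\xi_Q\,\zeta_Q\otimes\Phi_i,\qquad u_Q=\mathcal T(\zeta_Q\otimes\Phi_i)\quad\text{for }Q\in\mathcal F_i.\tag{6.5}
$$

By (6.3), $\|w\|_{\mathbb Y}\le c|U|^{1/2}$. As in Step 2,

$$\mathsf E\,\|(\mathcal Tw)(\cdot,y)\|_I^2=\sum_Q\|u_Q(\cdot,y)\|_I^2\ge\frac\mu4.\tag{6.6}$$

Thus (6.4) gives $C_2\ge c^{-1}\sqrt\Lambda$.

*Step 4: The pair $(\mathbb Y,\mathbb Y)$.* We use the same $w$, but let the point of evaluation move through the tree. Put $\epsilon_i(t)=\xi_Q\zeta_Q(t)$ if $t\in Q\in\mathcal F_i$, and $\epsilon_i(t)=1$ if $t$ lies in no member of $\mathcal F_i$. Let $x(t)=x_{\epsilon(t)}$.

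Fix $Q\in\mathcal F_i$. For $t\notin Q$, the point $x(t)$ is independent of $\xi_Q$, so $\xi_Qu_Q(t,x(t))$ has mean zero. For $t\in Q$, (6.3) gives $\xi_Q\zeta_Q(t)\Phi_i^+(x(t))=1$. Hence, by Lemma 6.1,

$$\int_Q\xi_Qu_Q(t,x(t))\,dt\ge|Q|-|Q|^{1/2}\|u_Q-\zeta_Q\otimes\Phi_i^+\|_{\mathbb Y}\ge\frac{|Q|}2 .$$

Summing over $Q$, we arrive at

$$
|U|^{1/2}\,\mathsf E\,\|\mathcal Tw\|_{\mathbb Y}\ge\mathsf E\int_U(\mathcal Tw)(t,x(t))\,dt\ge\frac\mu2.\tag{6.7}
$$

Now (6.4) gives $C_2\ge c^{-1}\mu/|U|\ge c^{-1}\Lambda$. ∎

*Proof of Theorem* 2.5. For $v\in\mathcal W$ we have $\|v-i_hv\|_{\mathbb Y}\le ch^2$ and $\|v-\pi_kv\|_{\mathbb Y}\le ck$. Since $\Lambda\simeq\ln(T/k)$, the upper bounds follow from Theorem 2.1.

For the lower bounds take $U=(0,T]$. Since $h^2\le k$ and $k$ is small, one residue class contains $n\ge c^{-1}\ln(T/k)$ admissible indices $j_i\ge1$ with $\tau_{j_i}\ge2k$. For each $i$, consider the smallest multiple of $2k$ that is at least $\tau_{j_i}$. Let $\mathcal F_i$ consist of as many consecutive intervals of this length as fit into $U$, starting at $0$. Then $\mathcal F_i\subset\mathcal Q_{j_i}$ and $\mu\ge nT/2$.

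Let $\zeta_Q$ equal $1$ on the left half of $Q$ and $-1$ on the right half. By Lemma 4.4, the derivations of (6.6) and (6.7) remain valid for this choice.

With $w$ from (6.5), put $v(t)=\int_0^tw(t')\,dt'$. The primitive of $\zeta_Q$ is supported in $\bar Q$ and bounded by $\tau_{j_i}$, while $|\nabla^2\Phi_i|\le c/\tau_{j_i}$. Hence a fixed multiple of $v$ belongs to $\mathcal W$. Since $v$ is linear in time on each step, $(\pi_k-P_k)v=\frac k2w$. By (5.1) and Lemma 5.1,

$$\|v-v_{kh}\|_{\mathbb E}\ge\frac k2\|\mathcal Tw\|_{\mathbb E}-ck-c\ell_hh^2,\qquad\mathbb E\in\{\mathbb X,\mathbb Y\}.$$

For suitable signs, (6.6) gives $\|\mathcal Tw\|_{\mathbb X}\ge c^{-1}\sqrt n$. For suitable, possibly different signs, (6.7) gives $\|\mathcal Tw\|_{\mathbb Y}\ge c^{-1}n$. Since $\ell_hh^2\le k$, the last two terms are absorbed for small $k$. ∎

*Remark* 6.2. Let $r=0$ and $f\in S_k\otimes L^\infty(\Omega)$. The discrete solution of (1.1) satisfies $-\Delta_hv_{kh}=P_hf-\mathcal Tf$. By Lemma 5.3 and (6.7), the best constant $C$ in the discrete maximal regularity estimate $\|\Delta_hv_{kh}\|_{\mathbb Y}\le C\|f\|_{\mathbb Y}$ satisfies $1+C\simeq\Lambda$. By duality and reflection in time, the same holds in $L^2(I;L^1(\Omega))$. On uniform time meshes with $h^2\le k$, the maximal regularity estimate used in [13, Lemma 6.4] therefore needs the full factor $\ln(T/k)$, although the temporal term of the pointwise error needs only its square root.
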